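\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathsf{V}}

\begin{document}

\title{A Short Proof of Convergence for Augmented Threshold Scheduling
under Short-term Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short-term fair scheduler must keep the share of time-slots given to each
user between prescribed bounds over a window of $s$ slots. Shahsavari, Shirani
and Erkip proposed adding a feasibility test to a threshold rule that is optimal
under long-term fairness, and bounded the relative loss in utility by
$m/(4s\epsilon^2)$. Here $m$ is the number of user subsets that may be activated
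and $\epsilon$ is the slack in the constraints. This paper gives an elementary
proof in the same setting: any set of at most $N_{max}$ of the $n$ users may be
activated, and the utilities are nonnegative, integrable, and independent and
identically distributed over time. One conditional second moment replaces the
stopping time, the typical sets and Wald's identity. It also replaces $m$, which
can be $2^n$, by $n+1$. When there is no slack the original bound is empty, and
the same method gives a relative loss of $O(1/\sqrt{s})$.
\end{abstract}

\section{Introduction}

An opportunistic scheduler gains throughput by serving users when their
channels are good. Temporal fairness limits this freedom by bounding the
fraction of time-slots in which each user is active. If the bounds need only
hold in the long run, a threshold based strategy (TBS) is optimal. It adds a
fixed offset for each active user to the instantaneous utility and maximizes the
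result. This was shown for one active user by Liu, Chong and Shroff \cite{LCS},
and for several active users, with bounded and continuously distributed
utilities, by Shahsavari, Shirani and Erkip \cite{long}. A TBS can, however,
neglect a user over any given finite window. Fairness over such windows was
studied for one active user by Kulkarni and Rosenberg \cite{KR}.

For several active users, Shahsavari, Shirani and Erkip \cite{short} introduced
the augmented threshold based strategy (ATBS), which applies the threshold rule
only to those choices that can still be completed to a fair schedule. Their main
result \cite[Theorem 4]{short} is that its utility approaches the long-term
optimum, with relative loss at most $m/(4s\epsilon^2)$. Their proof stops the
ATBS when some choice is first excluded, controls this stopping time through
typical sequences of user subsets, and applies Wald's identity. Fairness of the
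ATBS is obtained from a series of propositions on round robin strategies. The
full-duplex extension \cite{FD} refers back to this proof, and we know of no
other.

In this paper, we prove the result from two observations. First, if the
unmodified TBS happens to be fair at the end of the window, then the ATBS has
made the same choice in every slot. Second, by Chebyshev's inequality, this
event remains likely after conditioning on the utilities of any one slot. Each
slot therefore keeps almost all of its expected utility. Only the $n$ final
activation counts enter the estimate, which is why $m$ improves to $n+1$.
Fairness follows from a one-step greedy argument. The proofs use no result of
\cite{short} or \cite{long}. We also treat demands with no slack, for which the
bound in \cite{short} gives no information.

Several ingredients have precedents. Comparing the ATBS with the TBS, and
concatenating windows for the upper bound, are ideas from \cite{short}. The
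feasibility test for the lower demands is McNaughton's condition for preemptive
scheduling on identical machines \cite{McN}, and our greedy step is the familiar
rule of longest remaining processing time. Bounding the probability that a
choice is accepted, given that it is proposed, is the standard accounting for
contention resolution schemes \cite{FSZ}. In the case without slack we view the
thresholds as bid prices for limited budgets, in the spirit of Talluri and van
Ryzin \cite{TvR}.

Sections \ref{Sec:Not} and \ref{Sec:Form} fix the notation and the model.
Section \ref{Sec:Char} determines which partial schedules can be completed
fairly. Section \ref{Sec:Main} proves fairness and convergence. Section
\ref{Sec:Ex} works out an example, and Section \ref{Sec:Conc} summarizes.

\section{Notation}
\label{Sec:Not}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Inequalities between vectors
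are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. An event $F$ has
complement $F^c$ and indicator $\mathbf{1}_F$.

\section{Problem Formulation}
\label{Sec:Form}

There are $n$ users, of which at most $N_{max}\in[n]$ are active in a slot. A
\emph{virtual user} is a set of users that may be active together. We identify
it with its indicator vector, so the set of virtual users is
\[
\V=\Big\{v\in\{0,1\}^n:\sum_{i\in[n]}v_i\le N_{max}\Big\},
\qquad m=|\V|\ge n+1 .
\]

\begin{Definition}[\bf Performance Vector]
Activating $v$ in slot $t$ yields the utility $R_{v,t}$. The performance vectors
$R_t=(R_{v,t})_{v\in\V}$, $t\ge1$, are independent and identically distributed
(i.i.d.), and their entries are nonnegative with finite means. Entries of the
same vector may be dependent.
\end{Definition}

A \emph{strategy} $Q$ selects $Q_t\in\V$ as a possibly randomized function of
$R_1,\dots,R_t$. Its vector of temporal shares and its average utility after $t$
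slots are
\[
A^Q_t=\frac1t\sum_{k=1}^tQ_k,\qquad U^Q_t=\frac1t\sum_{k=1}^tR_{Q_k,k}.
\]
The temporal demands are rational vectors
$\underline w\le\overline w$ in $[0,1]^n$.

\begin{Definition}[\bf Short-term Fairness]
A strategy is an $s$-scheduler if $\underline w\le A^Q_s\le\overline w$ almost
surely. The window-length $s$ is feasible if an $s$-scheduler exists. In that
case $U^*_s$ is the supremum of $\E(U^Q_s)$ over all $s$-schedulers.
\end{Definition}

\begin{Definition}[\bf Long-term Fairness]
A strategy is long-term fair if, almost surely, all limit points of $A^Q_t$ lie
between $\underline w$ and $\overline w$. It is long-term optimal if it is
long-term fair and maximizes the long-term utility $\E(\liminf_t U^Q_t)$ among
such strategies.
\end{Definition}

\begin{Remark}
This is the homogeneous model of \cite{short}, whose definition of $\V$ likewise
includes the empty set. Nonnegativity of the utilities is implicit there. It is
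used in \cite[Eq.~(11)]{short} to discard the slots after the stopping time. We
do not need the joint density assumed in \cite{short}.
\end{Remark}

\section{Characteristics of Fair Schedules}
\label{Sec:Char}

Fix $s$, and let $a_i=\lceil s\underline w_i\rceil$ and
$b_i=\lfloor s\overline w_i\rfloor$. If user $i$ has been activated $x_i$ times,
we call $(a_i-x_i)^+$ its \emph{deficit}. For $0\le t\le s$, let $\C_t$ be the
set of $x\in\mathbb Z^n$ such that
\begin{equation}
\label{Eq:C}
x\le b,\qquad
\max_{i\in[n]}\,(a_i-x_i)^+\le s-t,\qquad
\sum_{i\in[n]}(a_i-x_i)^+\le(s-t)N_{max}.
\end{equation}
In particular, $\C_s=\{x\in\mathbb Z^n:a\le x\le b\}$. So a schedule of length
$s$ is fair exactly when its vector of activation counts lies in $\C_s$.

\begin{Proposition}
\label{Prop:Step}
Let $t\in[s]$ and $x\in\mathbb Z^n$.
\begin{itemize}
\item[(i)] If $x+v\in\C_t$ for some $v\in\V$, then $x\in\C_{t-1}$.
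\item[(ii)] If $a\le b$ and $x\in\C_{t-1}$, then $x+v\in\C_t$ for some $v\in\V$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Subtracting $v$ increases no count. It increases each deficit by at most
one, and their sum by at most $N_{max}$.

(ii) Let $r=s-t+1$. Activate the $N_{max}$ users with the largest positive
deficits, or all users with positive deficits if there are fewer. An activated
user has $x_i+1\le a_i\le b_i$. The deficits sum to at most $rN_{max}$, so at
most $N_{max}$ of them equal $r$, and these are all reduced. Hence every new
deficit is at most $r-1$. Their sum has either fallen by $N_{max}$ or has fewer
than $N_{max}$ nonzero terms. In both cases it is at most $(r-1)N_{max}$.
\end{proof}

\begin{Corollary}
\label{Cor:Feas}
The window-length $s$ is feasible if and only if $a\le b$ and $0\in\C_0$.
\end{Corollary}

\begin{proof}
A fair schedule ends in $\C_s$, so $a\le b$, and applying (i) backwards along it
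gives $0\in\C_0$. Conversely, $s$ applications of (ii) build a fair schedule.
\end{proof}

The condition $0\in\C_0$ reduces to $\sum_ia_i\le sN_{max}$. If a long-term fair
strategy exists, then $\sum_i\underline w_i\le N_{max}$, so each of the
infinitely many $s$ with $s\underline w\in\mathbb Z^n$ is feasible. All limits
in $s$ below are taken over feasible window-lengths.

\section{Analysis of the Scheduling Strategy}
\label{Sec:Main}

We first recall the two strategies and show that the ATBS is fair. We then bound
its loss in utility.

\begin{Definition}[\bf TBS and ATBS]
Let $\lambda\in\mathbb R^n$ and $M_t(v)=R_{v,t}+\sum_i\lambda_iv_i$. In slot $t$,
the TBS selects $X_t$ and the ATBS with window-length $s$ selects $Z_t$, where
\[
X_t=\argmax_{v\in\V}M_t(v),\qquad
Z_t=\argmax_{v\in\V:\;Z_1+\dots+Z_{t-1}+v\in\C_t}M_t(v).
\]
Both strategies break ties by the same fixed ordering of $\V$.
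\end{Definition}

By \eqref{Eq:C}, the restriction on $v$ is exactly the test in
\cite[Eqs.~(8)--(10)]{short}.

\begin{Theorem}
\label{Th:Fair}
For every feasible $s$ and every $\lambda$, the ATBS is well defined and is an
$s$-scheduler.
\end{Theorem}

\begin{proof}
By Corollary \ref{Cor:Feas}, $a\le b$ and the counts start in $\C_0$. By
Proposition \ref{Prop:Step}(ii), the ATBS then has an allowed choice in every
slot. Its final counts lie in $\C_s$.
\end{proof}

From now on, as in the hypothesis of \cite[Theorem 4]{short}, let $\lambda$ be a
threshold vector whose TBS is long-term optimal. Define
\[
Y_t=R_{X_t,t},\qquad S_t=X_1+\dots+X_t,\qquad w=\E(X_1),\qquad U_{TBS}=\E(Y_1).
\]
The pair $(X_t,Y_t)$ is a fixed function of $R_t$. By the strong law of large
numbers, $U_{TBS}$ is the long-term utility of the TBS and $w$ is its limiting
share vector, so $\underline w\le w\le\overline w$. Let $U_{ATBS}(s)$ be the
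expected average utility of the ATBS with the same thresholds. The slack
parameters of \cite{short} are the nonnegative numbers
\[
\epsilon_1=\min_{i\in[n]}\min(w_i-\underline w_i,\ \overline w_i-w_i),\qquad
\epsilon_2=N_{max}-\sum_{i\in[n]}w_i,\qquad
\epsilon=\min(\epsilon_1,\epsilon_2).
\]
The following is the main result. It implies the loss bound $m/(4s\epsilon^2)$
of \cite{short}, since $n+1\le m$ and $\epsilon_1\ge\epsilon$.

\begin{Theorem}
\label{Th:Conv}
In the model of Section \ref{Sec:Form}, suppose that the TBS with thresholds
$\lambda$ is long-term optimal, and let $s$ be feasible. Then
$U_{ATBS}(s)\le U^*_s\le U_{TBS}$. If $\epsilon_1>0$, then also
\begin{equation}
\label{Eq:Main}
U_{ATBS}(s)\ge\Big(1-\frac{n+1}{4s\epsilon_1^2}\Big)U_{TBS}.
\end{equation}
\end{Theorem}

\begin{proof}
\emph{Upper bounds.} Theorem \ref{Th:Fair} gives $U_{ATBS}(s)\le U^*_s$.
Restarting an $s$-scheduler $Q$ afresh every $s$ slots gives a long-term fair
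strategy, whose long-term utility is $\E(U^Q_s)$ by the strong law. Hence
$U^*_s\le U_{TBS}$.

\emph{Comparison with the TBS.} Run both strategies on the same performance
vectors, and let $F_t=\{S_t\in\C_t\}$. By Proposition \ref{Prop:Step}(i),
$F_s\subseteq\dots\subseteq F_1$. On $F_t$ we have $Z_k=X_k$ for all $k\le t$.
Indeed, if the strategies agree before slot $k$, then $S_k\in\C_k$ says that the
overall maximizer $X_k$ is allowed, so the ATBS selects it. Since utilities are
nonnegative and $Y_t$ is a function of $R_t$,
\begin{equation}
\label{Eq:Key}
U_{ATBS}(s)\ge\frac1s\sum_{t=1}^s\E\big(Y_t\mathbf 1_{F_t}\big)
=\frac1s\sum_{t=1}^s\E\big(Y_t\,P(F_t\mid R_t)\big).
\end{equation}

\emph{Second moment.} We may assume $n\le4s\epsilon_1^2$, as \eqref{Eq:Main} is
trivial otherwise. Since $\epsilon_1\le w_i\le1-\epsilon_1$,
\[
\|X_t-w\|^2\le n(1-\epsilon_1)^2\le4s\epsilon_1^2(1-\epsilon_1)^2\le s/4 .
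\]
If $F_t$ fails, then so does $F_s$, and hence $\|S_s-sw\|>s\epsilon_1$. Given
$R_t$, the vectors $X_k-w$ with $k\ne t$ are independent and centered, and each
coordinate has variance at most $1/4$. Markov's inequality gives
\[
P(F_t^c\mid R_t)
\le\frac{\E\big(\|S_s-sw\|^2\mid R_t\big)}{s^2\epsilon_1^2}
\le\frac{s/4+(s-1)n/4}{s^2\epsilon_1^2}
\le\frac{n+1}{4s\epsilon_1^2}.
\]
Substituting this in \eqref{Eq:Key} proves \eqref{Eq:Main}.
\end{proof}

This proves \cite[Theorem 4]{short} whenever its lower bound is finite. If the
TBS meets some demand with equality, then $\epsilon_1=0$ and that bound is
empty. The next theorem shows that \eqref{Eq:Key} gives convergence in this case
too. Let $\gamma\in(0,1]$ be the smallest \emph{positive} number among
$\epsilon_2$, the $w_i$ and the $1-w_i$. It does not depend on $s$.

\begin{Theorem}
\label{Th:Tight}
In the model of Section \ref{Sec:Form}, suppose that the TBS with thresholds
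$\lambda$ is long-term optimal. Then, for every feasible $s$ and with no
condition on the slack,
\[
U_{ATBS}(s)\ge\Big(1-\frac{5n}{\gamma\sqrt s}\Big)U_{TBS}.
\]
\end{Theorem}

\begin{proof}
A sum of positive parts is the largest sum over a subset of the indices. Hence
\eqref{Eq:C} shows that $F_t$ occurs exactly when $\sum_{k\le t}c(X_k)\le B$ for
each of the following pairs $(c(v),B)$ of a cost and a budget, where $i\in[n]$
and $I\subseteq[n]$:
\[
(v_i,\ b_i),\qquad(1-v_i,\ s-a_i),\qquad
\Big(N_{max}-\sum_{j\in I}v_j,\ \ sN_{max}-\sum_{j\in I}a_j\Big).
\]
Each cost is nonnegative on $\V$ and affine, and its mean $\E(c(X_k))=c(w)$ is
either zero or at least $\gamma$. Each budget satisfies $B\ge0$, because
$0\in\C_0$. It also satisfies $B\ge s\,c(w)-n$, because $a_i\le sw_i+1$ and
$b_i\ge sw_i-1$.

If $c(w)=0$, then almost surely every $c(X_k)$ is zero and the budget is
respected. If a budget with $c(w)\ge\gamma$ is exceeded, then
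\[
s\,c(w)-n<\sum_{k\le t}c(X_k)\le t\,c(w)+\sum_{i\in[n]}|S_{t,i}-tw_i|.
\]
So, almost surely on $F_t^c$, the variable $D_t=\sum_i(1+|S_{t,i}-tw_i|)$
exceeds $\gamma(s-t)$. Given $R_t$, each of the $2n$ terms of $D_t$ has second
moment at most $1+(t-1)/4\le s$. The Cauchy--Schwarz inequality gives
$\E(D_t^2\mid R_t)\le4n^2s$. With $L=2n\sqrt s/\gamma\ge2$, Markov's inequality
yields
\[
P(F_t^c\mid R_t)\le\min\big(1,\,L^2/(s-t)^2\big),
\]
where the right side is read as $1$ for $t=s$. The sum of these bounds over
$t\in[s]$ is at most $1+\int_0^\infty\min(1,L^2/r^2)\,dr=1+2L\le5L/2$. The claim
follows from \eqref{Eq:Key}.
\end{proof}

\begin{Remark}
The statement of \cite[Theorem 4]{short} places the $s$-dependent bound
$1-m/(4s\epsilon^2)$ below the \emph{limits} of the ratios
$U_{ATBS}(s)/U_{TBS}$ and $U^*_s/U_{TBS}$, where $U_{TBS}>0$. Its proof concerns
each fixed $s$. Both readings are covered above. Theorem \ref{Th:Conv} gives the
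chain of inequalities for every feasible $s$, and together with Theorem
\ref{Th:Tight} it shows that both limits exist and equal one for every
$\epsilon\ge0$.
\end{Remark}

\section{An Example Without Slack}
\label{Sec:Ex}

The order $1/\sqrt s$ in Theorem \ref{Th:Tight} cannot be improved for the ATBS
in general. Take $n=N_{max}=1$, $\underline w=0$ and $\overline w=1/2$. Let
$R_{0,t}=0$, and let $R_{1,t}$ be uniform on $[0,1]$. Since
$R_{v,t}\le(R_{1,t}-1/2)^++v/2$, no long-term fair strategy earns more than
$1/8+1/4=3/8$. The TBS with $\lambda=-1/2$ has $w=1/2$ and attains this value.

For even $s$, the ATBS activates the user whenever $R_{1,t}>1/2$, until it has
done so $s/2$ times. Given $X_1,\dots,X_s$, each activation has mean utility
$3/4$. As $S_s$ is binomial with parameters $s$ and $1/2$,
\[
1-\frac{U_{ATBS}(s)}{U_{TBS}}
=1-\frac2s\,\E\min\Big(S_s,\frac s2\Big)
=\frac1s\,\E\Big|S_s-\frac s2\Big|
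=2^{-s-1}\binom{s}{s/2}\sim\frac1{\sqrt{2\pi s}} .
\]

\section{Conclusion}
\label{Sec:Conc}

For homogeneous systems with nonnegative, integrable, i.i.d.\ performance
vectors, fairness of the ATBS follows from one greedy step, and its utility
guarantee follows from one conditional second moment. With long-term optimal
thresholds, the relative loss is at most $(n+1)/(4s\epsilon_1^2)$ when every
demand has slack, and is $O(1/\sqrt s)$ in all cases. Proposition
\ref{Prop:Step}(ii) uses the fact that every set of at most $N_{max}$ users may
be activated. Other families of virtual users would need their own feasibility
test.

\end{document}
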